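# First-Order Constraint Linearization with Squared Slacks Can Fail on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Squared slack variables give the projected gradient and constraint linearization method a closed-form step, which makes it attractive for Model Predictive Control (MPC). We ask whether the resulting method solves convex problems, and show that it need not.**

**In every dimension $n\ge4$ we construct two strongly convex $C^\infty$ constraints, with independent active gradients and with the origin strictly feasible, under which the method fails to minimize $\frac12\|z\|^2$. It fails for every fixed gradient step size in $(0,1]$ and every line search with steps in $(0,1]$. The failing initial points fill all but an exponentially small fraction, in $n$, of the feasible set.**

**The example is minimal. Consider convex $C^2$ problems with a positive definite cost Hessian, a compact feasible set and independent active gradients. With an $\ell_p$ merit function and a small gradient step, the method converges to the solution from every strictly feasible point if at most one constraint is nonlinear, if $n\le3$, or if the data are analytic.**

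## I. Introduction

First-order methods for constrained problems differ mainly in how they treat the constraints. The projected gradient method projects onto the feasible set, which can be costly. The method of Torrisi et al. [1], [2] projects onto a linearization of the constraints and then performs a line search on a merit function. If each inequality $g_j\le0$ is first written as $g_j+\frac12y_j^2=0$, the projection has a closed form, which is very cheap for the MPC problems in [1].

The convergence theorem in [1] concerns critical points of the reformulated problem, assumed to be finite in number. Their multipliers may be negative, so they need not be Karush-Kuhn-Tucker (KKT) points of the original problem.

For convex problems, the available results suggest that these spurious points are harmless. Each of them is a strict saddle point [3, Sec. 3.3.2], [4, Th. 3.3]. Gradient methods almost never converge to a strict saddle point [5]–[7], although escaping can take exponential time [8]. Ding and Wright use such results for bound constraints and semialgebraic costs [4, Cor. 2.7]. For affine constraints, the continuous-time method is a Hessian Riemannian gradient flow, along which a convex cost tends to its minimum [9]. The saddle avoidance theorems, however, do not cover sequences that fail to converge [7, Rem. 4].

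In this paper we show that curved constraints can defeat the method, even when the cost is $\frac12\|z\|^2$ and no constraint is active at the solution (Theorem 9). The reason is that the logarithm of a slack accumulates the past multipliers of its constraint. We make the iterates spiral toward a circle on which some multiplier is negative at every point, while both multipliers are positive on average. Neither constraint is then ever released. Under the regularity assumptions below, we also prove that such a failure needs two nonlinear constraints, four variables and non-analytic data (Theorem 5).

The closest negative results we know concern other methods. Continuous-time follow-the-regularized-leader can fail to converge for a $C^\infty$ objective when convexity is not assumed [10]. Affine scaling can fail on linear programs with long steps [11] and on semidefinite programs [12]. The failure here occurs on a smooth, regular, strongly convex problem, and it persists for arbitrarily short steps and under random initialization.

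Several of our tools are borrowed. The spiral is a variant of the "Mexican hat" [13], [14]; see [15] for discrete iterations. Average growth rates are a classical test for attraction to a boundary in population dynamics [16]. The sign argument in Lemma 2 is familiar from affine scaling [17]. Lemma 4 and the analytic case adapt the standard Łojasiewicz argument [14], [18].

## II. The optimization algorithm

We study the problem

$$\min_{z\in\mathbb R^n}J(z)\quad\text{s.t. } g(z)\le0,\tag{1}$$

with $g:\mathbb R^n\to\mathbb R^m$ and feasible set $\mathcal F$. Norms without a subscript are Euclidean, and $C,c$ denote positive constants that may change between occurrences.

*Assumption 1:* The functions $J$ and $g_j$ are $C^2$, each $g_j$ is convex, and $\nabla^2J(z)\succ0$ for all $z$.

*Assumption 2:* The set $\mathcal F$ is nonempty and compact. At each of its points, the gradients of the active constraints are linearly independent.

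Thus (1) has exactly one KKT point, its solution $z^\star$. With $w=(z,y)$, the squared-slack reformulation is

$$\min_w J(z)\quad\text{s.t. } h(w):=g(z)+\tfrac12\operatorname{diag}(y)y=0.\tag{2}$$

The matrix $M:=\nabla h^\top\nabla h=\nabla g^\top\nabla g+\operatorname{diag}(y)^2$ is invertible on $\{h=0\}$ by Assumption 2. Wherever it is invertible, let

$$\lambda:=-M^{-1}\nabla g^\top\nabla J,\qquad T:=(\nabla J,0)+\nabla h\,\lambda .$$

The vector $T$ is the orthogonal projection of $(\nabla J,0)$ onto $\ker\nabla h^\top$. For a fixed gradient step size $\alpha>0$, the multiplier and the direction in [1, (18)–(19)] are

$$\nu=\lambda+\tfrac1\alpha M^{-1}h,\qquad d=-\alpha\big((\nabla J,0)+\nabla h\,\nu\big)=-\alpha T-\nabla h\,M^{-1}h.\tag{3}$$

The last two terms are orthogonal, and $\nabla h^\top d=-h$.

A *run* is a sequence $w^{(i+1)}=w^{(i)}+t^{(i)}d(w^{(i)})$ with $t^{(i)}\in(0,1]$. A run *from* a strictly feasible point $z^{(0)}$ uses the slacks $y_j^{(0)}=(-2g_j(z^{(0)}))^{1/2}$. Along any run,

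$$y_j^{(i+1)}=\big(1-t^{(i)}\alpha\,\nu_j^{(i)}\big)\,y_j^{(i)}.\tag{4}$$

For bounded $w$ and $d$, Taylor's theorem gives, in any fixed norm,

$$\|h(w+td)\|\le(1-t)\|h(w)\|+Ct^2\|d\|^2,\qquad t\in[0,1].\tag{5}$$

The *$\ell_p$ algorithm* [1, Alg. 2] selects the steps as follows. Fix $\sigma\in(0,1)$, $\varepsilon_1>0$, $0<\tau_1<\tau_2<1$, and $p,q\in[1,\infty]$ with $1/p+1/q=1$. Whenever the penalty parameter $\rho$ is below $\|\nu\|_q$, it is raised to $\|\nu\|_q+\varepsilon_1$. Let $\phi(t)$ be the value of $J+\rho\|h\|_p$ at $w+td$. By [1, (16)], its right derivative at zero satisfies

$$D\phi(0)=(\nabla J,0)^\top d-\rho\|h\|_p\le-\|d\|^2/\alpha.\tag{6}$$

Starting from $t=1$, the trial step is replaced by a value in $[\tau_1t,\tau_2t]$ until

$$\phi(t)\le\phi(0)+\sigma tD\phi(0).\tag{7}$$

If $d=0$, the run is continued as a constant sequence.

A point $w$ is *critical* if $h(w)=0$ and $T(w)=0$. The second condition reads

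$$\nabla J+\nabla g\,\lambda=0,\qquad\lambda_jy_j=0\quad\text{for all }j.\tag{8}$$

If $\lambda\ge0$ at a critical point, then $z=z^\star$. If $\lambda_j<0$, then $y_j=g_j=0$. In that case the $y_j$-direction is tangent to $\{h=0\}$ and the Lagrangian has curvature $\lambda_j$ along it, so $w$ is a strict saddle point of (2).

### A. Limit points of the iteration

We call a run *regular* if it stays in a compact set on which $M$ is invertible and no slack $y_j^{(i)}$ is zero. The last requirement is natural because, by (4), a zero slack stays zero. Assumptions 1 and 2 hold throughout this section.

*Lemma 1:* There is $\bar\alpha>0$ such that, for $\alpha\le\bar\alpha$, every run from a strictly feasible point is regular. □

*Proof:* The convex function $\max_jg_j$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. Hence $K_\delta:=\{\|h\|\le\delta\}$ is compact, and $M$ is invertible on it for small $\delta$.

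For $\alpha\le\delta$ and $w\in K_\delta$, (3) gives $\|d\|\le C\delta$ and $\alpha\|\nu\|\le C\delta$, with $C$ independent of small $\delta$. For $\delta$ small enough, $K_\delta$ is therefore invariant by (5), and the factors in (4) are positive. Take $\bar\alpha=\delta$. ■

In the next three lemmas we fix a regular run of the $\ell_p$ algorithm and denote its set of limit points by $\Omega$.

*Lemma 2:* The parameter $\rho$ is eventually constant, $t^{(i)}\ge\bar t$ for some $\bar t>0$, and $d^{(i)}\to0$. The set $\Omega$ is compact and connected, it consists of critical points, and $J$ has a constant value $J_\infty$ on it. No $\lambda_j$ is negative on all of $\Omega$. In particular, if $\Omega$ is a single point, then $z^{(i)}\to z^\star$. □

*Proof:* The first part follows [1]. The multipliers are bounded and each increase of $\rho$ is at least $\varepsilon_1$, so $\rho$ is eventually constant. By (5) and Taylor's theorem for $J$,

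$$\phi(t)\le\phi(0)+tD\phi(0)+Ct^2\|d\|^2 .$$

By (6), the test (7) accepts every $t\le\min\{1,(1-\sigma)/(C\alpha)\}$, which gives $\bar t$.

Eventually the merit function decreases by at least $\sigma\bar t\|d^{(i)}\|^2/\alpha$ per step. It is bounded, so it converges and $d^{(i)}\to0$. Then $h$ and $T$ tend to zero along the run, and $J$ converges. The limit set of a bounded sequence with vanishing increments is compact and connected.

If $\lambda_j<0$ on $\Omega$, then $\nu_j^{(i)}\le-c$ for large $i$. By (4), the nonzero sequence $|y_j^{(i)}|$ then grows geometrically, which contradicts boundedness. ■

*Lemma 3:* If $\Omega$ is not a single point, then at some point of $\Omega$ two non-affine constraints have negative multipliers. □

*Proof:* Let $\bar w$ be a critical point with $\lambda_j(\bar w)\ge0$ for every non-affine $g_j$. We claim that it is isolated among the critical points.

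Suppose that critical points $w^k\ne\bar w$ converge to $\bar w$. Along a subsequence, the set $A=\{j:y_j^k=0\}$ is fixed. By (8) and continuity, the pairs $(z^k,\lambda_A(w^k))$ and their limit solve

$$\nabla J(z)+\nabla g_A(z)\lambda_A=0,\qquad g_A(z)=0 .$$

At the limit, $\nabla^2J+\sum_{j\in A}\lambda_j\nabla^2g_j\succ0$ and $\nabla g_A$ has full column rank. The Jacobian of this system is thus nonsingular, so $z^k=\bar z$ for large $k$. Only finitely many $y$ satisfy $h(\bar z,y)=0$. Hence $w^k=\bar w$ for large $k$, a contradiction.

A connected set with more than one point has no isolated point. The relatively open sets $\Omega_j:=\{w\in\Omega:\lambda_j(w)<0\}$, with $g_j$ non-affine, therefore cover $\Omega$. If they were pairwise disjoint, one of them would equal $\Omega$, which Lemma 2 excludes. ■

*Lemma 4:* Let $r:=(\|d\|^2+\|h\|_p)^{1/2}$. Suppose that $|J-J_\infty|\le Cr^{1/\vartheta}$ near a point $\hat w\in\Omega$, for some $\vartheta\in[\frac12,1)$. Then $\Omega=\{\hat w\}$. □

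*Proof:* Let $\rho$ be the final penalty parameter and set $\Psi:=J-J_\infty+(\rho+\delta)\|h\|_p$. For small $\delta>0$ and large $i$, (5)–(7) and $t^{(i)}\ge\bar t$ give

$$\Psi_i-\Psi_{i+1}\ge c\,r_i^2,$$

where the subscript denotes evaluation at $w^{(i)}$. Since $\Psi_i\to0$, we have $\Psi_i\ge0$ for these $i$. If one such $\Psi_i$ is zero, the run becomes constant.

Otherwise, choose a ball $U$ around $\hat w$ on which the hypothesis holds and $r\le1$. If $w^{(i)}\in U$, then $\Psi_i^\vartheta\le Cr_i$, and concavity gives

$$\Psi_i^{1-\vartheta}-\Psi_{i+1}^{1-\vartheta}\ge(1-\vartheta)\Psi_i^{-\vartheta}(\Psi_i-\Psi_{i+1})\ge c\,\|w^{(i+1)}-w^{(i)}\|.$$

Sum these inequalities from an index at which $\|w^{(i)}-\hat w\|$ and $\Psi_i$ are small. The rest of the run stays in $U$ and has finite length, so it converges. ■

### B. Global convergence to the solution

*Theorem 5:* Let Assumptions 1 and 2 hold, together with one of the following conditions:

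(i) at most one non-affine constraint is active at each feasible point;

(ii) $n\le3$;

(iii) $J$ and $g$ are real-analytic.

Then $z^{(i)}\to z^\star$ along every regular run of the $\ell_p$ algorithm. In particular, this holds from every strictly feasible point if $\alpha\le\bar\alpha$. □

*Proof:* By Lemma 2, it suffices to show that $\Omega$ is a single point. Suppose that it is not. Let $\bar w\in\Omega$ and the indices $j\ne k$ be given by Lemma 3.

(i) Both constraints are active at $\bar z$, a contradiction.

(ii) Let $Z$ be the projection of $\Omega$ onto the $z$-space. It is connected, and it has more than one point because the fibers of the projection are finite. On $\{h=0\}$, $\lambda$ is a continuous function of $z$ alone. Near $\bar z$ we thus have $\lambda_j,\lambda_k<0$ on $Z$, so $Z$ lies locally in the $(n-2)$-dimensional manifold $\{g_j=g_k=0\}$. Since $\bar z$ is not isolated in $Z$, we have $n=3$ and this manifold is a curve.

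The set $Z$ contains open arcs of the curve arbitrarily close to $\bar z$. Otherwise the curve would have points outside $Z$ on both sides of $\bar z$, arbitrarily close to it, and these would disconnect $Z$. Choose $\hat w\in\Omega$ with $\hat z$ in such an arc. Since $J=J_\infty$ on the arc and $\nabla g_j,\nabla g_k$ are independent, near $\hat w$ we have

$$|J-J_\infty|\le C(|g_j|+|g_k|)\le C(y_j^2+y_k^2+\|h\|_p).$$

Near $\hat w$ we also have $\|d\|\ge\alpha|\nu_jy_j|\ge c|y_j|$, and likewise for $k$. Lemma 4 applies with $\vartheta=\frac12$ and gives a contradiction.

(iii) On the analytic manifold $\{h=0\}$, $T$ is the gradient of $J$. The Łojasiewicz inequality [14] states that $|J-J_\infty|^\vartheta\le C\|T\|$ on this manifold near $\bar w$, for some $\vartheta\in[\frac12,1)$. Every $w$ near $\bar w$ is within $C\|h(w)\|$ of a point $w'$ of the manifold, and

$$\|T(w')\|\le\|T(w)\|+C\|h(w)\|\le Cr(w).$$

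Hence $|J-J_\infty|\le C(r^{1/\vartheta}+r^2)\le Cr^{1/\vartheta}$ near $\bar w$, and Lemma 4 again gives a contradiction. ■

## III. Failure with two nonlinear constraints

Throughout this section $J(z)=\frac12\|z\|^2$. We first work in $\mathbb R^4$, with $z=(x,v)\in\mathbb R^3\times\mathbb R$ and two constraints indexed by $\pm$.

### A. Construction of the constraints

Let $\theta$ be the polar angle of $(x_1,x_2)$, and let $\Gamma$ be the circle formed by the points

$$z_\Gamma(\theta):=\big(\tfrac35\cos\theta,\ \tfrac35\sin\theta,\ \tfrac45,\ 0\big).$$

Fix a $C^\infty$ function $\chi:\mathbb R^4\to[0,1]$ that equals $1$ near $\Gamma$ and is supported within distance $\frac1{10}$ of $\Gamma$. Define

$$Q_\pm(z):=\tfrac12(\|x\|^2-1)+v^2+v(x_1\pm\beta),\qquad a_\pm(z):=1\pm\kappa x_1\chi(z),$$

$$g_\pm(z):=\frac{Q_\pm(z)-f(x)}{\beta\,a_\pm(z)}.\tag{9}$$

The factors $a_\pm$ will make the average multipliers positive, and $f$ will create the spiral. We choose the parameters in three steps.

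*Step 1.* Take $\kappa\in(0,\frac1{10}]$ so small that, for all $\beta\in(0,1]$, the compactly supported functions $Q_\pm(1/a_\pm-1)$ and their first two derivatives have norm at most $\frac1{200}$. Set $\beta:=\kappa/10$.

*Step 2.* Define

$$\mu_\pm(\theta):=\tfrac12\big(\pm\tfrac35\cos\theta-\beta\big)\big(1\pm\tfrac35\kappa\cos\theta\big).$$

Both functions have the positive mean $\bar\mu=\frac12(\frac9{50}\kappa-\beta)=\kappa/25$, while

$$|\mu_\pm|\le\tfrac13,\qquad\min\{\mu_+,\mu_-\}\le-\beta/3\quad\text{for all }\theta.\tag{10}$$

Choose $2\pi$-periodic functions $b_\pm\ge1$, and then $\varepsilon>0$, such that

$$b_\pm'=\mu_\pm-\bar\mu,\qquad\varepsilon b_\pm\le\bar\mu/2.\tag{11}$$

*Step 3.* Let $F$ be a $2\pi$-periodic $C^\infty$ function with $F(\psi)=\exp(\varepsilon\psi)(1+\psi^2/2)$ for $|\psi|\le1$. For $x_3>\frac45$ put

$$\xi:=\frac1{x_3-4/5},\qquad f(x):=\eta\,\chi(x,0)\exp(-\varepsilon\xi)\,F(\xi-\theta),$$

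and put $f:=0$ for $x_3\le\frac45$. The cutoff vanishes near the axis $x_1=x_2=0$. Every derivative of $f$ is bounded by a polynomial in $\xi$ times $\exp(-\varepsilon\xi)$. Hence $f$ is $C^\infty$, and $f$ and $\nabla f$ vanish where $x_3=\frac45$. Take $\eta>0$ so small that $f/a_\pm$ and their first two derivatives have norm at most $\frac1{200}$.

With these choices,

$$\beta g_\pm=Q_\pm+R_\pm,\qquad\|\nabla R_\pm\|,\ \|\nabla^2R_\pm\|\le\tfrac1{100},\tag{12}$$

and $R_\pm(x,v)=0$ unless $(x,0)$ is within $\frac1{10}$ of $\Gamma$. The eigenvalues of $\nabla^2Q_\pm$ are $1$ and $(3\pm\sqrt5)/2$. Thus $g_\pm$ are strongly convex, and $g_\pm(0)<0$.

On $\Gamma$ we have $g_\pm=0$ and $\nabla g_\pm=(\beta a_\pm)^{-1}(x,x_1\pm\beta)$. These two gradients are independent, and

$$(x,0)+\sum_\pm\frac{\pm x_1-\beta}{2\beta}\,(x,\ x_1\pm\beta)=0.$$

Therefore $(z_\Gamma(\theta),0)$ is a critical point with multipliers $\lambda_\pm=\mu_\pm(\theta)$. By (10), it is a strict saddle point.

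### B. An invariant set

Set

$$E:=\exp(-\varepsilon\theta),\qquad c_0:=\tfrac{25}9\eta\varepsilon,\qquad B_\pm(\theta):=\frac{b_\pm(\theta)}{c_0E}.$$

Let $\theta_0\ge1$ and $\alpha\in(0,1]$. We define $\mathcal S_\alpha$ as the set of points $w=(x,v,y)$ with $x_3>\frac45$ and $(x_1,x_2)\neq0$ for which some value $\theta>\theta_0$ of the polar angle satisfies

$$|\xi-\theta|<1/\theta,\tag{13a}$$

$$\|h(w)\|<\alpha E^{3/2},\tag{13b}$$

$$0<y_\pm<\exp(-B_\pm(\theta)).\tag{13c}$$

This value of $\theta$ is unique, and we write $\psi:=\xi-\theta$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to\infty$. They are uniform in $\alpha\in(0,1]$, $w\in\mathcal S_\alpha$ and $t\in(0,1]$.

*Lemma 6:* On $\mathcal S_\alpha$ we have $z=z_\Gamma(\theta)+o(1)$, $M^{-1}=O(1)$, $\nabla f=O(\theta E)$, and

$$\nu_\pm=\mu_\pm(\theta)+o(1),\qquad d=-\alpha\Big[\big(\nabla f-(x^\top\nabla f)x,\ 0,\ 0\big)+O(E^{3/2})\Big],\tag{14}$$

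where the three blocks correspond to $x$, $v$ and $y$. □

*Proof:* By (13b) and (13c), both $y$ and $g$ are $O(E^{3/2})$. Hence $Q_\pm-f=O(E^{3/2})$, and subtracting these two relations gives $v=O(E^{3/2})$. By (13a), $f=O(E)$, so $Q_\pm=O(E)$. It follows that $z$ is bounded and $\|x\|^2=1+O(E)$. Since $x_3=\frac45+1/\xi$, we obtain $z=z_\Gamma(\theta)+o(1)$.

For large $\theta$ the cutoff therefore equals $1$, and locally $f=\eta E(1+\psi^2/2)$. In cylindrical coordinates, $f$ does not depend on the radius, and

$$f_\theta=-\eta E\big(\varepsilon+\psi+\varepsilon\psi^2/2\big),\qquad f_{x_3}=-\eta E\,\xi^2\psi.\tag{15}$$

In particular, $\nabla f=O(\theta E)$.

Differentiating (9) and using $g,v,y=O(E^{3/2})$ gives

$$\nabla h_\pm=(\beta a_\pm)^{-1}\big(x-\nabla f,\ x_1\pm\beta,\ 0\big)+O(E^{3/2}).$$

The two leading terms are uniformly independent, so $M^{-1}=O(1)$. They span the same plane as $(x-\nabla f,0,0)$ and $(0,1,0)$. Up to $O(E^{3/2})$, the vector $T$ is the projection of $(x,v,0)$ onto the orthogonal complement of this plane. This projection has only an $x$-block, equal to

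$$\nabla f-\frac{(x-\nabla f)^\top\nabla f}{\|x-\nabla f\|^2}\,(x-\nabla f)=\nabla f-(x^\top\nabla f)x+O(\theta^2E^2).$$

By continuity, $\lambda_\pm=\mu_\pm(\theta)+o(1)$. By (13b), $M^{-1}h/\alpha=O(E^{3/2})$. Now (14) follows from (3). ■

*Lemma 7:* For all sufficiently large $\theta_0$, independently of $\alpha\in(0,1]$, the following holds. If $w\in\mathcal S_\alpha$ and $t\in(0,1]$, then $w^+:=w+td\in\mathcal S_\alpha$, and

$$\theta^+-\theta=t\alpha\,c_0E\,(1+o(1)).\tag{16}$$

□

*Proof:* Put $s:=t\alpha$. By Lemma 6, $w^+-w=O(s\theta E)$. Let $\theta^+$ be obtained by continuing the angle along the step. We have $\nabla\theta^\top x=0$ and $\nabla\theta^\top\nabla f=f_\theta/(x_1^2+x_2^2)$, so (14) gives

$$\theta^+-\theta=-\frac{s f_\theta}{x_1^2+x_2^2}+O(sE^{3/2}).$$

Since $x_1^2+x_2^2=\frac9{25}+o(1)$ and $\psi=o(1)$, (15) yields (16). It remains to check (13) at $w^+$.

*Condition (13a).* Since $x^\top\nabla f=x_3f_{x_3}$, (14) and (15) give

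$$\Delta:=x_3^+-x_3=s\big[(1-x_3^2)\,\eta E\xi^2\psi+O(E^{3/2})\big].$$

Thus $\xi\Delta=o(1)$, so $x_3^+>\frac45$ and

$$\xi^+=\frac{\xi}{1+\xi\Delta}=\xi-\xi^2\Delta+O(\xi^3\Delta^2)=\xi-\omega\psi+o(sE),$$

where $\omega:=s(1-x_3^2)\eta E\xi^4$. For large $\theta$ we have $0<\omega<1$ and $sE=O(\omega\theta^{-4})$. Together with (16), this gives $\psi^+=(1-\omega)\psi+O(\omega\theta^{-4})$ and

$$|\psi^+|\le\frac1\theta-\frac\omega\theta+\frac{C\omega}{\theta^4},\qquad\frac1{\theta^+}\ge\frac1\theta-\frac{C\omega}{\theta^4}.$$

Hence $|\psi^+|<1/\theta^+$ for large $\theta$.

*Condition (13b).* By (5), for large $\theta$,

$$\|h(w^+)\|\le(1-t)\alpha E^{3/2}+Ct^2\alpha^2\theta^2E^2\le(1-t/2)\,\alpha E^{3/2}.$$

By (16), $(E^+)^{3/2}\ge(1-CtE)E^{3/2}>(1-t/2)E^{3/2}$.

*Condition (13c).* By (10) and (14), $|\nu_\pm|<1$. Thus (4) gives $y_\pm^+>0$ and

$$\log y_\pm^+\le\log y_\pm-s\big(\mu_\pm(\theta)+o(1)\big).$$

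On the other hand, $B_\pm'=(b_\pm'+\varepsilon b_\pm)/(c_0E)$ and $B_\pm''=O(1/E)$. By (16) and (11),

$$B_\pm(\theta^+)-B_\pm(\theta)=s\big(b_\pm'+\varepsilon b_\pm+o(1)\big)\le s\big(\mu_\pm(\theta)-\bar\mu/2+o(1)\big).$$

Adding the two estimates shows that $\log y_\pm+B_\pm(\theta)$ decreases when $\theta$ is large. It therefore stays negative. ■

We now fix $\theta_0$ so large that Lemma 7 holds and, on every $\mathcal S_\alpha$, the matrix $M^{-1}$ is bounded, $\|z-z_\Gamma(\theta)\|\le\frac1{100}$, and the factor $1+o(1)$ in (16) lies in $[\frac12,2]$.

### C. Random initialization

The set $\mathcal S_\alpha$ is open but thin. To make it carry most of the volume, we rotate the example in additional dimensions, using a direction supplied by the next lemma. Let $\mathcal F_0:=\{g_\pm\le0\}\subset\mathbb R^4$.

*Lemma 8:* There are a unit vector $e\in\mathbb R^3$ with first component zero, a point $\bar z=(\bar x,0)\in\mathcal F_0$ and an open neighborhood $V$ of $\bar z$ such that:

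(a) $e^\top x>\frac1{10}$ whenever $(x,0)$ is within $\frac1{10}$ of $\Gamma$;

(b) $\bar z$ is the unique maximizer of $e^\top x$ on $\mathcal F_0$;

(c) for every $\alpha\in(0,1]$, every run from a strictly feasible point of $V$ starts in $\mathcal S_\alpha$. □

*Proof:* For large $\theta$, let $x(\theta)$ be the point with polar angle $\theta$, with $\xi=\theta$, and with $\|x\|^2=1+2\eta E$. Then $g_\pm(x(\theta),0)=0$. At this point the first component of $x-\nabla f$ is $\frac35\cos\theta+o(1)$, so it vanishes for arbitrarily large $\theta$. For such a $\theta>\theta_0$, let $\bar x:=x(\theta)$, and let $e$ be the normalization of $\bar x-\nabla f(\bar x)$.

We have $(e,0)=z_\Gamma(\theta)+o(1)$, and any two points of $\Gamma$ have inner product at least $\frac7{25}$. Since $\frac7{25}-\frac1{10}>\frac1{10}$, (a) holds for large $\theta$.

Next, $\bar x_1=\partial_1f(\bar x)=o(1)$, so $|\bar x_1|<\beta$ for large $\theta$. Then $(e,0)$ is a positive combination of the gradients

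$$\nabla g_\pm(\bar z)=(\beta a_\pm)^{-1}\big(\bar x-\nabla f(\bar x),\ \bar x_1\pm\beta\big).$$

Strict convexity of $g_\pm$ gives (b).

Finally, (13a) holds near $\bar z$. The initial slacks give $h=0$, and they are positive and tend to zero as $z^{(0)}\to\bar z$. This proves (c). ■

*Theorem 9:* There are constants $\beta,C>0$ and $\gamma\in(0,1)$ with the following property. For every $n\ge4$ there are $C^\infty$ functions $g_1,g_2:\mathbb R^n\to\mathbb R$ that satisfy Assumption 2 and

$$g_j(0)<0,\qquad\frac1{4\beta}I\preceq\nabla^2g_j\preceq\frac3\beta I,\tag{17}$$

and there is a nonempty open set $\mathcal U$ of strictly feasible points with

$$\operatorname{vol}\mathcal U\ge(1-C\gamma^n)\operatorname{vol}\mathcal F,\tag{18}$$

such that, for $J(z)=\frac12\|z\|^2$, every $\alpha\in(0,1]$ and every run from a point of $\mathcal U$:

(a) the run is regular and $\|z^{(i)}\|\ge0.99$ for all $i$, although $z^\star=0$;

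(b) if $\sum_it^{(i)}=\infty$, then its limit set is a circle of strict saddle points of (2), on which $\|z\|=1$ and $\min_j\lambda_j\le-\beta/3$.

Part (b) applies to the $\ell_p$ algorithm for every choice of its parameters. □

*Proof:* *Constraints.* Complete $e':=(1,0,0)$ and $e$ to an orthonormal basis $(e',e'',e)$ of $\mathbb R^3$. Write the points of $\mathbb R^n$ as $\zeta=(\zeta_1,\zeta_2,u,v)$ with $u\in\mathbb R^{n-3}$, and set

$$\Phi(\zeta):=\big(\zeta_1e'+\zeta_2e''+\|u\|e,\ v\big),\qquad g_1:=g_+\circ\Phi,\quad g_2:=g_-\circ\Phi.$$

The map $\Phi$ preserves norms and its first component is $\zeta_1$. Hence $Q_\pm\circ\Phi$ is a quadratic function with Hessian eigenvalues $1$ and $(3\pm\sqrt5)/2$.

By Lemma 8(a), $R_\pm\circ\Phi$ vanishes for $\|u\|\le\frac1{10}$, so it is $C^\infty$. For $u\ne0$, let $L_u$ be the four-dimensional subspace of points whose $u$-block is a multiple of $u$. The Hessian of $R_\pm\circ\Phi$ is block diagonal with respect to $L_u$ and $L_u^\perp$. Its first block is orthogonally similar to $\nabla^2R_\pm$, and its second block is $(e^\top\nabla_xR_\pm/\|u\|)I$. By (12), its norm is at most $\frac1{10}$. This proves (17), and hence that $\mathcal F$ is compact.

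By convexity and $g_j(0)<0$, an active constraint satisfies $\nabla g_j(\zeta)^\top\zeta>0$. If both constraints are active, then $v=0$ by (9). Their gradients are then positive multiples of $(N,\zeta_1\pm\beta)$ for a common $N\in\mathbb R^{n-1}$. The preceding inequality forces $N\ne0$, so they are independent. Thus Assumption 2 holds.

*Volume.* Let $\mathcal U:=\Phi^{-1}(V\cap\{g_\pm<0\})$. Polar coordinates in $u$ show that $\Phi$ maps the uniform distribution on $\mathcal F$ to a density proportional to $(e^\top x)^{n-4}$ on $\mathcal F_0\cap\{e^\top x>0\}$.

By Lemma 8(b), there are levels $0<l_1<l_2<e^\top\bar x$ with $e^\top x\le l_1$ on $\mathcal F_0\setminus V$. Since $\mathcal F_0$ is a convex body, its boundary has zero volume and $\mathcal F_0\cap\{e^\top x>l_2\}$ has positive volume. Therefore

$$\frac{\operatorname{vol}(\mathcal F\setminus\mathcal U)}{\operatorname{vol}\mathcal F}\le\frac{\operatorname{vol}\mathcal F_0}{\operatorname{vol}(\mathcal F_0\cap\{e^\top x>l_2\})}\Big(\frac{l_1}{l_2}\Big)^{n-4},$$

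which is (18).

*Iterates.* Let $u\neq0$ be the $u$-block of the initial point. On the open half of $L_u$ that contains this point, $\Phi$ is the restriction of a linear isometry, with image $\{e^\top x>0\}$. There the gradients of $J$, $g_1$ and $g_2$ lie in $L_u$, and the isometry maps them to the gradients of the four-dimensional problem.

By (3), the run is thus an isometric copy of a four-dimensional run with the same steps, as long as the latter satisfies $e^\top x>0$. By Lemmas 8(c) and 7, that run stays in $\mathcal S_\alpha$, where $e^\top x>0$ by Lemma 8(a). Our choice of $\theta_0$ now gives (a).

By (16), the angles $\theta^{(i)}$ increase. If they were bounded, their increments would be at least a constant multiple of $t^{(i)}$. Hence $\sum_it^{(i)}=\infty$ implies $\theta^{(i)}\to\infty$, with increments tending to zero. By Lemma 6 and (13c), the limit set is then the copy of $\Gamma\times\{0\}$, and (10) gives (b). For the $\ell_p$ algorithm, (a) and Lemma 2 give $t^{(i)}\ge\bar t>0$. ■

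*Remark:* Part (a) does not depend on the merit function, so it also covers the augmented Lagrangian method [1, Alg. 1]. Letting the steps tend to zero shows that the gradient flow $\dot w=-T(w)$ on $\{h=0\}$ obeys the same lower bound. There is no conflict with [1, Th. 7], because (2) has infinitely many critical points here, even though (1) has only one KKT point. □

*Remark:* The failure is caused by the slacks. By convexity, $-z$ satisfies the linearized inequalities $g(z)+\nabla g(z)^\top d_z\le0$. The slack-free iteration in [2, Sec. 3], with $\alpha=1$, therefore solves the example in one full step. □

## IV. Consequences for Model Predictive Control

Consider the MPC problem [1, (20)] with linear dynamics and a positive definite input weight. After the states are eliminated, the cost has a positive definite Hessian, the input bounds are affine, and the stability constraint is a single convex quadratic. This is the setting of the closed-form inverse [1, (22)]. Under Assumption 2, Theorem 5(i) shows that regular runs of the $\ell_p$ algorithm converge to the optimal input. Strict complementarity and finiteness of the critical set are not needed, and the stability constraint may be replaced by any convex $C^2$ constraint.

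General nonlinear input constraints change the picture. Theorem 9 describes an MPC problem with horizon one, a pure input cost and two convex input constraints, with the bounds and the stability constraint omitted. The $\ell_p$ algorithm has $d^{(i)}\to0$ there, so a stopping test on $\|d\|$ reports success at every positive tolerance. A test on the signs of $\nu$ detects the failure.

Analytic constraints restore convergence by Theorem 5(iii), but they do not provide the iteration bound that a real-time implementation needs.

*Corollary 10:* In Theorem 9, fix $n=4$, $\alpha\in(0,1]$ and $z^{(0)}\in\mathcal U$. For every $K\in\mathbb N$ there are two real-analytic constraints satisfying Assumption 2 and (17), for which $z^{(0)}$ is strictly feasible and every run from $z^{(0)}$ has $\|z^{(i)}-z^\star\|\ge\frac12$ for all $i\le K$. □

*Proof:* Convolve $g_1$ and $g_2$ with a centered Gaussian density of covariance $\delta I$. The resulting functions are real-analytic, keep the Hessian bounds, and converge to $g_1,g_2$ in $C^1$ on compact sets as $\delta\to0$. For small $\delta$, the points $0$ and $z^{(0)}$ remain strictly feasible, and Assumption 2 persists by compactness.

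The unperturbed runs stay in a compact set on which $M$ is invertible. The perturbed directions (3) converge uniformly near this set, and the initial slacks converge as well. By induction, the first $K$ iterates converge to the unperturbed ones, uniformly over all steps in $(0,1]$. Theorem 9(a) completes the proof. ■

## V. Conclusion

We have shown that first-order constraint linearization with squared slacks can fail on a regular, strongly convex problem with two $C^\infty$ constraints. No choice of steps in $(0,1]$ prevents this, and the probability of failure from a uniformly random feasible point tends to one as the dimension grows. Under Assumptions 1 and 2, regular runs of the $\ell_p$ algorithm cannot fail with one nonlinear constraint, with at most three variables, or with analytic data.

The example is a worst case in exact arithmetic. We have not optimized its constants, and (18) is informative only in very high dimension. We make no claim about implementations that reset or perturb the slacks.
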